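# Random Directions Determine the Optimal Robust Accuracy on Strongly Log-concave Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Perturbing an input in a random direction is regarded as the weakest adversarial attack. Can the accuracy measured under this attack be guaranteed against all attacks? We prove that it can when the inputs are strongly log-concave with scale $\sigma$, or uniform on the cube. Suppose that a classifier has accuracy $a$ under the worst of $q$ random $\ell_\infty$ perturbations of size at most $\rho$, drawn from an explicit law. Then some other classifier has accuracy at least $a-\delta$ under every perturbation of that size. It suffices to take $\ln q=O((1+\sigma^2/\rho^2)\ln^2(1/\delta))$, independently of the dimension and of the number of labels. If the guaranteed radius may be smaller by a fixed factor, $q$ is polynomial in $1/\delta$. For small $\rho/\sigma$ and $\delta$, both exponents are optimal up to constants: the first for our law of directions, and the second for every law. For strongly log-concave inputs we also prove a version for every norm. The robust classifier is shown to exist, but we do not construct it efficiently.

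## 1 Introduction

Neural networks classify high-dimensional data accurately, yet very small changes to an input can change their answers (Szegedy et al., 2014). On concentrated distributions, some loss of accuracy under attack is unavoidable (Shafahi et al., 2019). Many defenses therefore try to make adversarial examples hard to find. Such defenses have often been broken by attacks that their designers did not consider (Athalye et al., 2018).

The paper *Information-theoretically Safe Bias Classifier Against Adversarial Attacks*, cited below as (BC), proposes a precise goal. It calls a classifier information-theoretically safe against an attack if the attack does no better than a random direction. It regards the accuracy under random directions as the highest robust accuracy one can hope for, and attains it against certain gradient attacks, provided that the network is kept secret.

Against all attacks this goal appears out of reach. Random perturbations in dimension $n$ may need to be $\sqrt n$ times larger than adversarial ones (Fawzi et al., 2016), and random search can fail for exponentially many trials. This leads to the following question.

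**Question. Can the accuracy that a classifier keeps under a bounded number of random directions be achieved, with the same budget, against all attacks and without secrecy?**

We give a positive answer for $\ell_\infty$ attacks when the inputs are strongly log-concave or uniform on $[0,1]^n$. The labels are arbitrary. The contributions are as follows.

First, random directions certify worst-case robustness on these distributions. For every classifier $f$, there is a classifier $g$ that is robust at nearly every point where $f$ withstands random directions with very high probability. The required probability does not depend on $n$.

Second, the best accuracy under $q$ random directions equals the best white-box robust accuracy up to $\delta$, with $q$ independent of $n$. Hence there are classifiers that are approximately safe against all attacks. Conversely, no stateless defense, whatever it keeps secret, can exceed the white-box optimum by more than $\delta$ against these $q$ non-adaptive label queries.

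Third, a version holds for every norm on strongly log-concave data. For Gaussian data, the dimension enters only through the ratio of the mean radius of the data to the attack budget. For general log-concave data we obtain a weaker bound, with an extra factor $\sqrt n$ in the exponent.

Finally, we prove lower bounds on Gaussian tasks with many labels. They match the $\ell_\infty$ exponents up to constants when $\rho/\sigma$ and $\delta$ are small.

All the upper bounds rest on one fact. If a fixed fraction of one class can be moved onto another class within the attack budget, then it can be moved within the same budget by perturbations that are also short in Euclidean norm.

## 2 Related Work

**Random Perturbations.** Probabilistically robust learning interpolates between average and worst-case perturbations (Robey et al., 2022). Distribution-free conversions from the former to the latter use volume ratios and lose a factor exponential in $n$ (Ashtiani et al., 2023). Randomized smoothing (Cohen et al., 2019) is efficient and distribution-free, but its $\ell_\infty$ radius is about $\sqrt n$ times smaller than the noise per coordinate (Blum et al., 2020; Kumar et al., 2020). We remove the dependence on $n$, at the price of a distributional assumption and an existential conclusion.

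**Provable Robustness.** Optimal robust accuracy is related to matchings between classes (Bhagoji et al., 2019; Pydi & Jog, 2020). Głuch & Urbanke (2021) study how many queries are needed to compete with a white-box attacker. Polynomial-query attacks attain concentration bounds in Hamming and Euclidean distance (Etesami et al., 2020; Beigi et al., 2025). Those attacks are adaptive. Ours is non-adaptive, and its benchmark is the optimum of the individual task. Lange et al. (2026) give algorithms for learning Euclidean-robust classifiers on Gaussian data.

**Removal and Transport.** The closest earlier result we know is the removal lemma of Friedgut & Regev (2018). In a power of a fixed finite reversible Markov chain, a set spanning very few edges becomes independent after deleting measure $\delta$. Their bound is a tower of height $O(\log(1/\delta))$. Theorem 4 is a statement of this kind for norm balls, with a polynomial bound and without product structure. Surface area testing (Kothari et al., 2014) has a similar logical form.

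Our transport argument uses displacement convexity (McCann, 1997), which is known for general convex costs (Cordero-Erausquin et al., 2004). Without a budget constraint, the inequality we use goes back to Maurey (1991) and Talagrand (1996). Constrained transport maps were studied by Jimenez & Santambrogio (2012). The squared cosine density and its Hellinger affinity were used for rounding by Kindler et al. (2008).

## 3 Random Direction Attack

In this section, we define the attack and show that it certifies robustness. We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the attack norm, which is $\ell_\infty$ unless stated otherwise. The letter $C$ denotes an absolute constant.

### 3.1 Definitions

A task is a distribution of pairs $(x,y)\in\mathbb R^n\times[m]$, and $\mu$ is the law of $x$. A classifier $f$ is a Borel rule assigning a label to each point of $\mathbb R^n$. It may use fresh randomness at each query, but it keeps no state. A classifier on $[0,1]^n$ can be extended by clipping.

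**Definition 1.** The *robust accuracy* of a deterministic classifier $g$ is
$$\mathrm{RA}_\rho(g)=\mathbb P[\,g(x+u)=y\text{ for all }\|u\|\le\rho\,],$$
and $\mathrm{RA}^*_\rho=\sup_g\mathrm{RA}_\rho(g)$. Let $U$ be a random vector with $\|U\|\le\rho$. The *accuracy under $q$ random directions* is
$$\mathrm{DA}_q(f)=\mathbb P[\,f(x+U_j)=y\text{ for }j=1,\dots,q\,],$$
where the $U_j$ are copies of $U$, independent of each other and of $(x,y)$. We write $p_y(x)=\mathbb P[f(x+U)\ne y]$.

Measures are completed where necessary. Clearly $\mathrm{RA}_\rho(g)\le\mathrm{DA}_q(g)$.

**Definition 2.** Let $\mu$ have density $e^{-V}$, where $V:\mathbb R^n\to(-\infty,\infty]$. It is *log-concave* if $V$ is convex, and *$\sigma$-strongly log-concave* if $V(x)-|x|^2/(2\sigma^2)$ is convex. It is *$\sigma$-regular* if it is $\sigma$-strongly log-concave, or if it is uniform on $[0,1]^n$ and $\sigma=(2\pi)^{-1/2}$.

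For example, a nondegenerate Gaussian with covariance at most $\sigma^2I$ is $\sigma$-regular. It remains so after conditioning on any convex set of positive measure.

**Definition 3.** A *cosine direction* of size $\rho$ has independent coordinates with density $\rho^{-1}\cos^2(\pi t/(2\rho))$ on $[-\rho,\rho]$.

### 3.2 Random Directions Certify Robustness

**Theorem 4.** *Let $\mu$ be $\sigma$-regular, let $U$ be a cosine direction of size $\rho$, and let $\eta,\delta\in(0,1/2]$. Put*
$$\tau=\tfrac15(\delta/5)^{120(\sigma/\rho)^2\ln(1/\eta)}.$$
*For every classifier $f$, there are a deterministic classifier $g$ and a set $N$ with $\mu(N)\le\delta$ such that, for all $y\in[m]$ and $x\notin N$,*
$$p_y(x)\le\tau\quad\Longrightarrow\quad g(x+u)=y\ \text{ for all }\|u\|_\infty\le(1-\eta)\rho.$$

**Proof Idea.** Let $A_y=\{x:p_y(x)\le\tau\}$. If no small deletion separates these sets, then a noticeable mass can be matched between them within distance $2(1-\eta)\rho$. The displacements may have Euclidean length of order $\rho\sqrt n$. We rematch the same mass optimally, which keeps the $\ell_\infty$ constraint and reduces the length to $O(\sigma\sqrt{\ln(1/\delta)})$. Cosine perturbations of points this close overlap by an amount independent of $n$, and $f$ must err on the overlap. The proof is in Appendix A.

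**Remark 5.** Three features of the statement are necessary.

1. *The classifier must be allowed to change.* Altering $f$ on a dense null set preserves every $p_y(x)$ and can destroy all robustness.
2. *Some assumption on $\mu$ is needed.* Consider two equally likely points $\pm\rho s/2$ with different labels, where $s\in\{-1,1\}^n$. Then $\mathrm{RA}^*_{\rho/2}=1/2$. For any law of $U$, Hoeffding's inequality gives an $s$ for which the sign of $\langle s,x\rangle$ has $\mathrm{DA}_q\ge1-2qe^{-n/8}$.
3. *The sign directions $U\in\{-\rho,\rho\}^n$ of (BC) do not suffice.* Take uniform inputs, let $1/\rho$ be an integer, and label $x$ by the parity of $\lfloor2x_1/\rho\rfloor$. This rule, used on all of $\mathbb R^n$, has $\mathrm{DA}_q=1$ for sign directions. However, $\mathrm{RA}^*_\rho=1/2$.

**Remark 6.** The classifier $g$ can be a bias classifier in the sense of (BC), that is, the largest coordinate of $\mathcal F(x)-\mathcal J_{\mathcal F}(x)x$ for a ReLU network $\mathcal F$ with Jacobian $\mathcal J_{\mathcal F}$. The proof prescribes $g$ only on disjoint compact sets. On these sets, approximate its one-hot encoding uniformly by a trigonometric polynomial, and then approximate each term by a step function. This gives scores $a_0+\sum_ja_j\mathbf 1(\langle w_j,x\rangle+b_j>0)$ with all $b_j\neq0$. They form the bias part of $a_0+\sum_j(a_j/b_j)\mathrm{ReLU}(\langle w_j,x\rangle+b_j)$ (BC, Lemma 23). We claim no bound on the width.

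## 4 Information-theoretic Safety Against All Attacks

In this section, we compare the two accuracies of Definition 1, first for $\ell_\infty$ and then for arbitrary norms.

### 4.1 Safety and the Attack Budget

The definition in (BC) compares one specified attack with one random direction. We compare all attacks with $q$ random directions.

**Definition 7.** Fix $q$ and the law of $U$. A deterministic classifier $g$ is *$\delta$-safe against all attacks* if $\mathrm{RA}_\rho(g)\ge\mathrm{DA}_q(g)-\delta$.

Theorem 4 loses a factor $1-\eta$ in the budget. The next result, proved in Appendix B, recovers it.

**Proposition 8.** *For log-concave $\mu$, every norm and every $\eta\in(0,1/2]$,*
$$\mathrm{RA}^*_{(1-\eta)\rho}\le\mathrm{RA}^*_\rho+10\eta.$$

### 4.2 Safety Against $\ell_\infty$ Attacks

**Theorem 9.** *Consider any task with a $\sigma$-regular input distribution. Use cosine directions of size $\rho$, and let $\eta,\delta\in(0,1/2]$.*

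*(a) If $q\ge\delta^{-C(1+(\sigma/\rho)^2\ln(1/\eta))}$, then every classifier $f$ satisfies $\mathrm{DA}_q(f)\le\mathrm{RA}^*_{(1-\eta)\rho}+\delta$.*

*(b) If $q\ge\exp\big(C(1+\sigma^2/\rho^2)\ln^2(1/\delta)\big)$, then*
$$\mathrm{RA}^*_\rho\ \le\ \sup_f\mathrm{DA}_q(f)\ \le\ \mathrm{RA}^*_\rho+\delta.$$
*In particular, every $g$ with $\mathrm{RA}_\rho(g)\ge\mathrm{RA}^*_\rho-\delta$ is $2\delta$-safe against all attacks.*

*Proof.* Apply Theorem 4 with $\delta/2$ in place of $\delta$. The $q$ trials are independent given $(x,y)$, so
$$\begin{aligned}\mathrm{DA}_q(f)=\mathbb E(1-p_y(x))^q&\le\mathbb P[p_y(x)\le\tau]+e^{-q\tau}\\&\le\mathrm{RA}_{(1-\eta)\rho}(g)+\mu(N)+e^{-q\tau}.\end{aligned}\tag{1}$$
Taking $q\ge\tau^{-1}\ln(2/\delta)$ proves (a). For the upper bound in (b), use (a) with error $\delta/2$ and $\eta=\delta/20$, and then Proposition 8. The lower bound follows from $\mathrm{RA}_\rho\le\mathrm{DA}_q$. $\square$

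**Remark 10.** The theorem holds for every $f$, and hence for every value of a secret key chosen independently of the test sample. On these distributions, gradient masking, hidden weights and randomized answers therefore gain at most $\delta$ over the best public classifier. The attack uses no gradients, no scores and no adaptivity.

### 4.3 Safety Against Attacks in Other Norms

Let $\|\cdot\|$ be any norm and let $\Sigma$ be positive definite. Put $G\sim N(0,\Sigma)$, $w=\mathbb E\|G\|$ and $s=\eta\rho/(2w)$. Let $U$ be $sG$ conditioned on $\|sG\|\le\rho$.

**Theorem 11.** *Let $\eta,\delta\in(0,1/2]$ and $\Lambda=1+w^2/(\eta\rho)^2$. With these directions, every classifier satisfies*
$$\mathrm{DA}_q(f)\le\mathrm{RA}^*_{(1-\eta)\rho}+\delta\le\mathrm{RA}^*_\rho+\delta+10\eta$$
*in each of the following cases.*

*(a) $\mu$ has density $e^{-V}$ with $V(x)-\frac12x^{\mathsf T}\Sigma^{-1}x$ convex, and $q\ge\delta^{-C\Lambda}$.*

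*(b) $\mu$ is log-concave with covariance $\Sigma$, and $q\ge\exp(C\Lambda\sqrt{n/\delta})$.*

The proof is in Appendix B.

**Remark 12.** For Gaussian data with covariance $\Sigma$, case (a) applies with $w=\mathbb E\|x-\mathbb Ex\|$. Suppose that each pixel has variance at most $\sigma^2$, with arbitrary correlations. For $\ell_\infty$ we then have $w^2\le2\sigma^2\ln(2n)$, so $q$ is polynomial in $n$ when $\sigma/\rho$, $\eta$ and $\delta$ are fixed. For $\Sigma=\sigma^2I$ and the $\ell_p$ norm with $2\le p<\infty$, we have $w^2\le p\sigma^2n^{2/p}$.

## 5 Optimality of the Number of Directions

In this section, we show that the exponents are sharp already for isotropic Gaussian inputs. The proof is in Appendix C.

**Theorem 13.** *Let $\mu=N(0,\sigma^2I_n)$ and $0<\delta\le10^{-4}$. The tasks below have input distribution $\mu$ and $\lceil1/\delta\rceil+2$ labels, which may be noisy.*

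*(a) Use the $\ell_p$ norm with $2\le p\le\infty$, and put $r=\rho n^{-1/p}$. Assume $2\sigma\sqrt{\ln(1/\delta)/n}\le r\le\sigma/6$. For every law of $U$ on the ball of radius $\rho$ and every $q\le\delta^{-\sigma^2/(16r^2)}$, there are a task and a classifier with*
$$\mathrm{DA}_q(f)>\mathrm{RA}^*_{\rho/2}+\delta.$$

*(b) Use the $\ell_\infty$ norm, and assume $\rho\le\sigma/6$ and $n\ge(\sigma/\rho)^2\ln(1/\delta)$. Let $U$ have independent coordinates with densities at most $1/\rho$ on $[-\rho,\rho]$. For every $q\le\exp\big(\sigma^2\ln^2(1/\delta)/(32\rho^2)\big)$, there are a task and a classifier with*
$$\mathrm{DA}_q(f)>\mathrm{RA}^*_\rho+\delta.$$

In these ranges, part (a) matches Theorem 9(a) for fixed $\eta$. It also matches Theorem 11(a) for fixed $\eta$ and fixed finite $p$. Part (b) covers cosine and uniform directions and matches Theorem 9(b).

## 6 Conclusion

For strongly log-concave inputs and for uniform inputs on the cube, a dimension-free number of random directions determines the optimal $\ell_\infty$ robust accuracy. The accuracy under these directions can therefore be attained, up to a small error, against all attacks.

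**Limitations and Future Research.** The number of directions is exponential in $(\sigma/\rho)^2$. This is necessary, but it is too large for practical use at standard image budgets. We do not give an efficient way to obtain $g$ from $f$, and we do not bound the size of $g$. We also do not know whether the factor $\sqrt n$ in Theorem 11(b) can be removed.

## A Proof of Theorem 4

The proof uses four lemmas. In the first three, $\|\cdot\|$ is an arbitrary norm. The notation $\nu\le\mu/\epsilon$ means that $\nu(E)\le\mu(E)/\epsilon$ for all Borel sets $E$.

The first lemma is the usual relation between matchings and vertex covers.

**Lemma 14.** *Let $\mu$ be a probability measure, let $A_1,\dots,A_m$ be disjoint measurable sets, and let $D,\epsilon>0$. At least one of the following holds.*

*(i) There are compact sets $A'_y\subset A_y$, pairwise at distance greater than $D$, with $\sum_y\mu(A_y\setminus A'_y)\le5\epsilon$.*

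*(ii) There are $S\subset[m]$ and random vectors $X,Y$ with $\|X-Y\|\le D$ whose laws are at most $\mu/\epsilon$. These laws have compact supports contained in $\bigcup_{y\in S}A_y$ and $\bigcup_{y\notin S}A_y$, respectively.*

*Proof.* Choose compact $K_y\subset A_y$, losing total measure at most $\epsilon/2$. For $\gamma>0$, partition each $K_y$ into finitely many Borel cells of diameter at most $\gamma$. Join two cells with different labels if they contain points at distance at most $D$.

Put nonnegative weights on the edges so that the weight incident to each cell $Q$ is at most $\mu(Q)$, and so that the total weight $W$ is maximal. Call $Q$ saturated if equality holds. Every edge has a saturated endpoint, and the saturated cells have total measure at most $2W$.

Suppose that $W\le2\epsilon$ for some $\gamma$. Delete the saturated cells and pass to compact subsets again, losing at most another $\epsilon/2$. This gives (i).

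Otherwise $W>2\epsilon$ for every $\gamma$. A uniformly random $S\subset[m]$ cuts each edge with probability $1/2$, so some $S$ cuts weight greater than $\epsilon$. Choose a cut edge with probability proportional to its weight. Draw $X$ and $Y$ from $\mu$ conditioned on its two cells, with $X$ on the side of $S$. Both laws are at most $\mu/\epsilon$, and $\|X-Y\|\le D+2\gamma$. Let $\gamma\to0$ along a sequence on which $S$ is constant and the joint laws converge weakly. The limit satisfies (ii). $\square$

The second lemma is the main step.

**Lemma 15.** *Let $\mu$ be log-concave. Let $\nu_0,\nu_1\le\mu/\epsilon$ be compactly supported probability measures that have a coupling at distance at most $D$. Then they have a coupling $(X,Y)$ with the following properties.*

*(a) $\|X-Y\|\le D$ almost surely.*

*(b) The law of $(1-t)X+tY$ is at most $\mu/\epsilon$ for every $t\in[0,1]$.*

*(c) If $\mu$ is $\sigma$-strongly log-concave, or if $\mu$ is $\sigma$-regular and the norm is $\ell_\infty$, then*
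$$\mathbb E|X-Y|^2\le8\sigma^2\ln(1/\epsilon).$$

*Proof.* **Step 1: a smooth cost.** Write $\|u\|=\sup_l\langle\xi_l,u\rangle$ for a bounded finite or countable family $\xi_1,\xi_2,\dots$. For $\ell_\infty$, use the vectors $\pm e_i$. For an integer $j\geq1$, set
$$\omega(u)=\sum_l2^{-l}(\langle\xi_l,u\rangle-D)_+^4,\qquad c(u)=\omega(u)+|u|^2/j.$$
The function $\omega$ vanishes exactly on $\{\|u\|\le D\}$. The function $c$ is $C^2$ and strongly convex, so $\nabla c$ is a $C^1$ diffeomorphism of $\mathbb R^n$.

Consider the coupling that minimizes $\mathbb E\,c(Y-X)$. Comparison with the given coupling shows that $\mathbb E\,\omega(Y-X)\to0$ as $j\to\infty$. Hence every weak limit of these minimizers satisfies (a). Properties (b) and (c) pass to weak limits because the supports are compact. It remains to prove (b) and (c) for the minimizer at a fixed $j$.

**Step 2: the optimal map.** We use the following standard facts for strictly convex costs and compactly supported, absolutely continuous marginals (Gangbo & McCann, 1996).

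- The optimal coupling is $(X,T(X))$, where $T$ is injective on a set of full $\nu_0$-measure.
- Exchanging the targets of two pairs in its support never lowers their total cost.
- There is a potential $\phi(x)=\max_{y\in\operatorname{supp}\nu_1}[\chi(y)-c(y-x)]$, with $\chi$ continuous. For each pair $(x,y)$ in the support, $x'\mapsto\phi(x')+c(y-x')$ is minimal at $x$.

Since $c$ is $C^2$, the potential is locally semiconvex. By Alexandrov's theorem, at almost every point $\phi$ has a second-order expansion, and $\nabla\phi$ is differentiable relative to its domain. For $\nu_0$-almost every $x$, minimality gives
$$\nabla\phi(x)=\nabla c(T(x)-x),\qquad H:=\nabla^2\phi(x)+P\succeq0,$$
where $P=\nabla^2c(T(x)-x)\succ0$. Thus $T=\mathrm{id}+(\nabla c)^{-1}\circ\nabla\phi$, and
$$\nabla T=P^{-1}H.\tag{2}$$
This matrix is similar to $P^{-1/2}HP^{-1/2}$, so its eigenvalues are real and nonnegative.

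**Step 3: trajectories do not meet.** Fix $0<t<1$ and put $M_t=(1-t)\,\mathrm{id}+tT$. Take pairs $(x,y)$ and $(x',y')$ in the support with $x\ne x'$, and write $u=y-x$ and $u'=y'-x'$. If $x+tu=x'+tu'$, then $u\ne u'$ and
$$y-x'=(1-t)u+tu',\qquad y'-x=tu+(1-t)u'.$$
By strict convexity, exchanging the targets would lower the cost. Hence $M_t$ is injective on a set of full $\nu_0$-measure.

**Step 4: densities.** We use the change of variables formula of Ambrosio et al. (2008, Lemma 5.5.3). Let a map $M$ be injective and approximately differentiable on a set of full measure for a density $h$. Then the image measure is absolutely continuous if and only if $\det\nabla M\ne0$ almost everywhere on $\{h>0\}$. In that case its density at $M(x)$ is $h(x)/|\det\nabla M(x)|$.

Let $h_0,h_1$ be the densities of $\nu_0,\nu_1$. The formula gives $\det\nabla T(x)=h_0(x)/h_1(T(x))>0$. Applying $1-t+t\lambda\ge\lambda^t$ to each eigenvalue in (2) gives $\det\nabla M_t\ge(\det\nabla T)^t$. So $M_t(X)$ has a density $h_t$, and for $\nu_0$-almost every $x$,
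$$h_t(M_t(x))\le h_0(x)^{1-t}h_1(T(x))^t\le\epsilon^{-1}e^{-(1-t)V(x)-tV(T(x))}.\tag{3}$$
Convexity of $V$ now proves (b).

Suppose that $\mu$ is $\sigma$-strongly log-concave, and let $Z=(X+Y)/2$. Then
$$\tfrac12V(X)+\tfrac12V(Y)\ge V(Z)+|X-Y|^2/(8\sigma^2).$$
Combining this with (3) at $t=1/2$ gives
$$\mathbb E\,e^{|X-Y|^2/(8\sigma^2)}\le\frac1\epsilon\,\mathbb E\,\frac{e^{-V(Z)}}{h_{1/2}(Z)}\le\frac1\epsilon.\tag{4}$$
Jensen's inequality proves (c) in this case.

**Step 5: the cube.** Let $\mu$ be uniform on $[0,1]^n$ and let the norm be $\ell_\infty$. Then $c$ is a sum of strictly convex functions of single coordinates, so $P$ is diagonal. Let $\Phi$ be the standard normal distribution function, applied coordinatewise. The laws of $\widetilde X=\Phi^{-1}(X)$ and $\widetilde Y=\Phi^{-1}(Y)$ are at most $N(0,I)/\epsilon$. We check that Step 4 applies at $t=1/2$ to $\widetilde T=\Phi^{-1}\circ T\circ\Phi$.

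The derivative of $\widetilde T$ is $D_1P^{-1}HD_0$ with $D_0,D_1$ positive diagonal. It is similar to $(D_0D_1P^{-1})H$, a positive diagonal matrix times a positive semidefinite one. Its eigenvalues are therefore real and nonnegative.

Next suppose that two distinct pairs $(x,y)$ and $(x',y')$ in the support have the same midpoint after applying $\Phi^{-1}$. In each coordinate, either $(x_i,y_i)=(x'_i,y'_i)$ or $(x'_i-x_i)(y'_i-y_i)<0$. The second case occurs at least once. In that case the two one-dimensional trajectories meet at some time $t_i\in(0,1)$. Step 3, applied to each such coordinate, shows that exchanging the targets lowers the cost. This is a contradiction, so the new midpoint map is injective on a set of full measure.

Thus (4) holds for $(\widetilde X,\widetilde Y)$ with $\sigma=1$. Since $\Phi$ is $(2\pi)^{-1/2}$-Lipschitz, (c) follows. $\square$

For a random vector $U$ with density $k$, define its *affinity* by
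$$a(u)=\int\sqrt{k(z)k(z-u)}\,dz.$$

**Lemma 16.** *Let $r,\epsilon,\beta>0$ and $L,\lambda\ge0$. Assume the following.*

1. *Whenever two compactly supported probability measures that are at most $\mu/\epsilon$ have a coupling with $\|X-Y\|\le2r$, they have such a coupling with $\mathbb E|X-Y|^2\le L$.*
2. *$a(u)\ge\beta e^{-\lambda|u|^2}$ whenever $\|u\|\le2r$.*

*Let $\tau\le\beta^2e^{-2\lambda L}/5$ be positive. Then for every classifier $f$, there are a deterministic classifier $g$ and a set $N$ with $\mu(N)\le5\epsilon$ such that $g(x+u)=y$ whenever $x\notin N$, $p_y(x)\le\tau$ and $\|u\|\le r$.*

*Proof.* Since $\beta\le a(0)=1$, we have $\tau<1/2$. So the sets $A_y=\{x:p_y(x)\le\tau\}$ are disjoint. Apply Lemma 14 with $D=2r$.

In case (i), the closed $r$-neighborhoods of the sets $A'_y$ are compact and disjoint. Let $g=y$ on the neighborhood of $A'_y$, and $g=1$ elsewhere. Take $N=\bigcup_y(A_y\setminus A'_y)$.

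It remains to exclude case (ii). By the first assumption, we may take $\mathbb E|X-Y|^2\le L$. Let $k_0(z)=\mathbb E\,k(z-X)$ and $k_1(z)=\mathbb E\,k(z-Y)$ be the densities of the perturbed inputs. The Cauchy–Schwarz and Jensen inequalities give
$$\int\sqrt{k_0k_1}\ge\mathbb E\,a(Y-X)\ge\beta e^{-\lambda L}.$$
Let $\psi(z)=\mathbb P[f(z)\notin S]$. By the definition of the sets $A_y$, we have $\int\psi k_0\le\tau$ and $\int(1-\psi)k_1\le\tau$. Using Cauchy–Schwarz again,
$$\int\sqrt{k_0k_1}=\int\sqrt{\psi k_0\cdot\psi k_1}+\int\sqrt{(1-\psi)k_0\cdot(1-\psi)k_1}\le2\sqrt\tau<\beta e^{-\lambda L}.$$
This is a contradiction. $\square$

**Lemma 17.** *Let $U$ be a cosine direction of size $\rho$, and let $\eta\in(0,1/2]$. If $\|u\|_\infty\le2(1-\eta)\rho$, then*
$$a(u)\ge\exp\Big(-\frac{3\pi^2\ln(1/\eta)}{4\rho^2}|u|^2\Big).$$

*Proof.* Put $\theta_i=\pi|u_i|/(2\rho)\le\pi(1-\eta)$. Direct integration gives $a(u)=\prod_i\alpha(\theta_i)$, where
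$$\alpha(\theta)=\frac{(\pi-\theta)\cos\theta+\sin\theta}{\pi}=\frac1\pi\int_0^{\pi-\theta}v\sin v\,dv.$$
We have $\alpha(0)=1$ and $\alpha'(\theta)=-(1-\theta/\pi)\sin\theta\ge-\theta$. Hence $\alpha(\theta)\ge1-\theta^2/2\ge e^{-\theta^2}$ for $\theta\le1$. For $1\le\theta\le\pi(1-\eta)$, the bound $\sin v\ge2v/\pi$ on $[0,\pi/2]$ gives
$$\alpha(\theta)\ge\frac2{\pi^2}\int_0^{\pi\eta}v^2\,dv\ge\eta^3.$$
Since $3\ln(1/\eta)\ge1$, both cases give $\alpha(\theta)\ge e^{-3\theta^2\ln(1/\eta)}$. Multiply over the coordinates. $\square$

*Proof of Theorem 4.* Apply Lemma 16 with $r=(1-\eta)\rho$ and $\epsilon=\delta/5$. Lemma 15 gives $L=8\sigma^2\ln(1/\epsilon)$. Lemma 17 gives $\beta=1$ and $\lambda=3\pi^2\ln(1/\eta)/(4\rho^2)$. Therefore
$$2\lambda L=12\pi^2(\sigma/\rho)^2\ln(1/\eta)\ln(5/\delta).$$
The stated $\tau$ is admissible because $12\pi^2<120$. $\square$

## B Proofs of Section 4

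### B.1 Proof of Proposition 8

Fix a deterministic classifier $g$. Let $A_y$ be the set of points $x$ such that $g=y$ on the closed ball of radius $(1-\eta)\rho$ around $x$. Put $D=2\rho$ and $\epsilon=2\eta$. Points in different sets $A_y$ are more than $(1-\eta)D$ apart.

Suppose that case (ii) of Lemma 14 holds, and take the coupling from Lemma 15. Let $d(z)$ be the distance from $z$ to $\bigcup_{y\in S}A_y$. Then $d(X)=0$ and $d(Y)\ge(1-\eta)D$. Since $d$ is 1-Lipschitz,
$$(t-\eta)D\le d((1-t)X+tY)\le tD.$$
By Lemma 15(b), the set $\{z:(t-\eta)D\le d(z)\le tD\}$ has $\mu$-measure at least $2\eta$. For $t=0,2\eta,4\eta,\dots$ in $[0,1]$, these sets are disjoint, and there are more than $1/(2\eta)$ of them. This is impossible.

So case (i) holds. The classifier that equals $y$ on the closed $\rho$-neighborhood of $A'_y$ has robust accuracy at least $\mathrm{RA}_{(1-\eta)\rho}(g)-10\eta$ at radius $\rho$. Take the supremum over $g$. $\square$

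### B.2 Proof of Theorem 11

The statement is invariant under invertible linear maps, with the norm transformed accordingly. We may therefore assume $\Sigma=I$.

Let $\gamma_s$ be the density of $N(0,s^2I)$. The density of $U$ is at least $\gamma_s$ on the ball of radius $\rho$. If $\|u\|\le2(1-\eta)\rho$ and $\|v\|\le\eta\rho$, then both points $v\pm u/2$ lie in this ball. Hence
$$\begin{aligned}a(u)&\ge\int_{\|v\|\le\eta\rho}\sqrt{\gamma_s(v+u/2)\,\gamma_s(v-u/2)}\,dv\\&=e^{-|u|^2/(8s^2)}\,\mathbb P[\|sG\|\le\eta\rho]\ \ge\ \tfrac12e^{-|u|^2/(8s^2)},\end{aligned}$$
where the last step is Markov's inequality. We apply Lemma 16 with
$$r=(1-\eta)\rho,\qquad\epsilon=\delta/10,\qquad\beta=\tfrac12,\qquad\lambda=\frac{w^2}{2\eta^2\rho^2}.$$

In case (a), Lemma 15(c) gives $L=8\ln(1/\epsilon)$.

In case (b), translate $\mu$ so that it has mean zero. The thin-shell theorem of Klartag & Lehec (2025) states that $\int(|x|^2-n)^2\,d\mu\le C_0n$ for every centered log-concave $\mu$ with identity covariance, where $C_0$ is absolute. Take the coupling from Lemma 15, and let $Z=(X+Y)/2$. Then
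$$\tfrac14|X-Y|^2=\tfrac12(|X|^2-n)+\tfrac12(|Y|^2-n)-(|Z|^2-n).$$
By Lemma 15(b), each of the three expressions in parentheses has second moment at most $C_0n/\epsilon$. So we may take $L=8\sqrt{C_0n/\epsilon}$.

In both cases, inequality (1) holds with $\tau=e^{-2\lambda L}/20$ and $\mu(N)\le\delta/2$. The assumptions on $q$ give $e^{-q\tau}\le\delta/2$ when $C$ is large enough. This proves the first inequality of the theorem. The second is Proposition 8. $\square$

## C Proof of Theorem 13

Both parts use the same construction. Let $v$ be a Euclidean unit vector, so that $\ell(x)=\langle v,x\rangle/\sigma$ is standard normal. Let $1\le t\le\sqrt{\ln(1/\delta)}$, and put $\theta=\delta^{1/4}$ and $b=(1-\theta)t$.

Give $x$ label 1 if $\ell(x)\ge b$, and label 2 if $\ell(x)\le-b$. Otherwise draw its label uniformly from $\lceil1/\delta\rceil$ further labels. Let $f(x)=1$ if $\ell(x)>0$, and $f(x)=2$ otherwise. Define
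$$M=\mathbb P[|\ell(x)|\ge b],\qquad\Delta=\mathbb P[b\le\ell(x)\le t],\qquad\kappa=\mathbb P[|\ell(U)|\ge b].$$
A union bound gives $\mathrm{DA}_q(f)\ge M-q\kappa$. Since $\delta\le10^{-4}$,
$$\Delta\ge\frac{\theta t\,e^{-t^2/2}}{\sqrt{2\pi}}\ge\frac{\delta^{3/4}}{\sqrt{2\pi}}>3\delta.$$

Suppose that $\rho'\ge t\sigma\|v\|$. A point with $b\le\ell(x)\le t$ and its mirror image in the hyperplane $\ell=0$ are both within $\rho'$ of their midpoint. They have different labels, so at most one of them is classified robustly. The reflection preserves $\mu$, and the region $|\ell|<b$ contributes at most $\delta$ to any accuracy. Hence $\mathrm{RA}^*_{\rho'}\le M-\Delta+\delta$. It follows that
$$q\kappa\le\delta\quad\Longrightarrow\quad\mathrm{DA}_q(f)>\mathrm{RA}^*_{\rho'}+\delta.\tag{5}$$

**Part (a).** Take $t=\sqrt{\ln(1/\delta)}$ and $v\in\{\pm n^{-1/2}\}^n$. The lower bound on $r$ gives $t\sigma\|v\|_p\le\rho/2$. Since $p\ge2$, we have $|U|\le r\sqrt n$. Choose the signs of $v$ at random. By Hoeffding's inequality and $b\ge t/2$, some choice satisfies
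$$\kappa\le2e^{-b^2\sigma^2/(2r^2)}\le2\delta^{\sigma^2/(8r^2)}.$$
Since $\sigma^2/(16r^2)\ge2$, we get $q\kappa\le2\delta^2\le\delta$. Apply (5) with $\rho'=\rho/2$.

**Part (b).** Let $k=\lfloor(\sigma/\rho)^2\ln(1/\delta)\rfloor$. Then $32\le k\le n$ and $k\ge\frac12(\sigma/\rho)^2\ln(1/\delta)$. Take $v=k^{-1/2}(e_1+\dots+e_k)$ and $t=\rho\sqrt k/\sigma$. This $t$ lies in the allowed range, and $t\sigma\|v\|_\infty=\rho$.

The event $\ell(U)\ge b$ says that $\sum_{i\le k}(\rho-U_i)\le\theta k\rho$. It confines $(U_1,\dots,U_k)$ to a simplex of volume $(\theta k\rho)^k/k!$. The event $\ell(U)\le-b$ is treated in the same way. The joint density is at most $\rho^{-k}$, so
$$\kappa\le2(\theta k)^k/k!\le2(e\theta)^k\le2\delta^{k/8},$$
where we used $\delta\le e^{-8}$. The assumption on $q$ gives $q\le\delta^{-k/16}$. Hence $q\kappa\le2\delta^{k/16}\le\delta$. Apply (5) with $\rho'=\rho$. $\square$
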